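# The Privacy of Federated Heavy Hitters Discovery at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

TrieHH discovers popular sequences one symbol at a time, using only sampling and thresholding. For sampling rate $p$, threshold $\theta$ and $L$ rounds, Zhu, Kairouz, McMahan, Sun and Li bound its privacy loss by roughly $Lp\theta$. Later analyses improve the cost of a round but still compose over rounds. We show that the unmodified algorithm is $(\varepsilon,\delta)$-differentially private with $\varepsilon\approx p\ln(1/\delta)$, and that the leading constant is optimal among bounds independent of the depth. A threshold of about $\ln(1/\delta)/\ln\ln(1/\delta)$ suffices, and $L$ enters only through a logarithmic requirement on the batch size. For batches above a polylogarithmic size, we also determine the smallest valid $\varepsilon$ at every depth, up to absolute constants. Both results hold for fixed-size batches and for users who draw a new sequence in each round.

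## 1 Introduction

A service provider often wants to know which words or action sequences are common among its users, without collecting the uncommon ones. The TrieHH algorithm of Zhu et al. [1] does this interactively. Each round, $m$ of the $n$ users are sampled, and they vote for one-symbol extensions of prefixes already known to be popular. Extensions with at least $\theta$ votes are kept. No noise is added.

Write $p=m/n$. The main theorem of [1] states that, for $4\le\theta\le\sqrt n$ and $\sqrt n\le m\le n/(\theta+1)$, TrieHH satisfies differential privacy (DP) on sequences of length at most $L$ with

$$\varepsilon=L\ln\frac1{1-p\theta},\qquad \delta=\frac{\theta-2}{(\theta-3)\,\theta!}.\tag{1}$$

At a fixed budget, (1) forces the batch to shrink like $1/L$. Long sequences can then be discovered only if they are very frequent. We show that nearly all of this cost comes from the analysis.

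**Contributions.** We leave the algorithm unchanged and prove three results.

- **A bound free of the depth.** TrieHH is private with $\varepsilon\approx p\ln(1/\delta)$ (Theorem 1). The constants are explicit. For large populations and depths, the term of $\delta$ that depends on $\varepsilon$ is optimal within a factor $1.08$ (Proposition 1).
- **The exact order at every depth.** Let $\Delta=\ln(p/\delta)$. Under the conditions of Theorem 2, the smallest valid $\varepsilon$ has order
$$p\left(e^{\Delta/(\theta-1)}-1\right)+p\Delta\min\left\{1,\sqrt{\ln(1+L/\Delta)/\theta}\right\}.$$
- **Many sequences per user.** Both theorems hold at the user level with the same constants, even when a user's votes fall on many different branches (Theorem 3).

**Related work.** The privacy of sampling followed by thresholding was studied before TrieHH, for example by Li, Qardaji and Su [2]. The closest successor to [1] is TrieHH++ of Cormode and Bharadwaj [3], which uses Poisson sampling and also releases counts. One round costs $\varepsilon_0=\Theta(p)$ with $\theta=\Theta(\ln(1/\delta_0))$, and $L$ rounds cost $(L\varepsilon_0,L\delta_0)$. Chadha et al. [4] apply advanced composition to this bound, which gives order $p\min\{L,\sqrt{L\ln(1/\delta)}\}$. As noted in [3], the factor $L$ disappears if users submit whole sequences in one round, but this gives up the data minimization that motivates TrieHH.

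The idea of paying only for the outcome that stops a process is well established. It underlies the sparse vector technique [5], the set cover analysis of Gupta et al. [6], and the target-charging technique of Cohen and Lyu [7]. By [7], a run of $\varepsilon_0$-private tests that halts at its first rejection costs $O(\varepsilon_0\ln(1/\delta))$, and the tests' $\delta$ parameters add up. For general tests this order is necessary [7, 8].

Combining [3] and [7] would give $O(p\ln(1/\delta))$ for Poisson sampling, one sequence per user, and $\theta=\Theta(\ln(L/\delta))$. We have not seen this combination stated, but we regard it as the baseline. We go beyond it by obtaining the optimal constant, a threshold independent of $L$, fixed-size batches and multiple sequences. We also show that it has the wrong order at moderate depth. When $\theta$, $L$ and $\ln(1/\delta)$ are comparable, both composition and target charging give order $p\ln(1/\delta)$, whereas the true order is $p\sqrt{\ln(1/\delta)}$.

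Another line of work reduces the dependence on depth in the central model. It includes PrivTree [9], Lumberjack [10], BetweenCut [11], which applies target charging along tree paths, and the pure-DP algorithm of Lebeda and Wu [12]. These algorithms randomize counts computed on the full dataset. We do not claim to improve their accuracy; our subject is the noise-free federated protocol.

## 2 Preliminaries

**Model and notation.** There are $n$ users. Each holds a probability distribution on sequences of length at most $L$ over a finite alphabet, where the length includes any end-of-sequence symbol. A user with a single sequence holds a point mass. The batch size is $m$, and we write $p=m/n$ and $r=p/(1-p)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Differential privacy.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$P(\mathcal M(\mathcal D)\in\mathcal S)\le e^\varepsilon P(\mathcal M(\mathcal D')\in\mathcal S)+\delta$$

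for all events $\mathcal S$ and all adjacent $\mathcal D,\mathcal D'$. As in the proof of (1), adjacent datasets differ by replacing one user's data with the empty sequence. We require the inequality in both directions.

**Paper organization.** Section 3 states the guarantees for one sequence per user, and Section 4 extends them to several. Section 5 gives a numerical comparison and Section 6 lists open questions. Complete proofs are in the supplementary material.

## 3 Single Sequence per User

Consider a user who holds "comet". If "co" is very popular, her vote almost never decides whether it is accepted. If "com" is borderline, her vote may matter, but then "com" also has a real chance of being rejected. After a rejection she never votes again. Her privacy loss should therefore be measured against the accumulated risk of rejection, which is at most $\ln(1/\delta)$ along any path that survives with probability $\delta$.

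> **Algorithm 1 (TrieHH [1]).** Start with the trie containing only the root. For $i=1,\dots,L$:
>
> 1. Call a sequence of length $i$ a *candidate* if its prefix of length $i-1$ is in the trie.
> 2. Sample a fresh, uniformly random set of $m$ users.
> 3. Each sampled user makes a fresh draw from her distribution. If it begins with a candidate, she votes for that candidate.
> 4. Add the candidates with at least $\theta$ votes to the trie, and reject the others.
>
> Output the trie.

In the *Poisson variant*, step 2 includes each user independently with probability $p$.

**Privacy guarantees.** Our first result removes the depth from $\varepsilon$.

**Theorem 1.** *Let $\theta\ge10$, $\Gamma\ge\theta$ and $m\ge100\theta\Gamma$. Put $\eta=4\sqrt{\theta\Gamma/m}$, and let $(1+\eta)p\le\rho\le1/8$. For every $\varepsilon\ge\ln\frac1{1-\rho}$, Algorithm 1 is $(\varepsilon,\delta)$-DP with*

$$\delta=\frac{\rho}{1-\rho}\,e^{-1-\varepsilon(1-\rho)/\rho}+\frac{\rho}{1-\rho}\prod_{j=1}^{\theta-1}\Big(\rho+\frac1j\Big)+Lm^{3/2}e^{-\Gamma}.\tag{2}$$

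*For the Poisson variant with $\theta\ge10$ and $p\le1/8$, this holds for all $n$ and $L$, with $\rho=p$ and without the last term.*

*Proof sketch.* Suppose a prefix is accepted with probability $q$ without a given user. Unless the prefix is rare, her vote is decisive with probability at most $\rho q\ln(1/q)$. For fixed-size batches we prove this conditionally on the rest of the trie, up to a small error, by a switching argument. The total privacy loss is then dominated by $\rho$ times a centered exponential variable. Rare prefixes are charged to their own rejection, so they need no union bound over rounds.

**Corollary 1.** *Let $0<\varepsilon\le1$, $0<\delta\le10^{-7}$ and $\rho=\varepsilon/(\varepsilon+\ln(1/\delta))$. Let $\theta\ge10$ be the least integer with $\prod_{j=1}^{\theta-1}(\rho+1/j)\le\delta$, and put $\Gamma=\theta+\ln(2Ln^{3/2}/\delta)$. Let $m$ be the largest integer with $m+4\sqrt{\theta\Gamma m}\le\rho n$. If $m\ge100\theta\Gamma$, then Algorithm 1 is $(\varepsilon,\delta)$-DP and $p\ge0.7\rho$. As $\delta\to0$, we have $\theta\le(1+o(1))\ln(1/\delta)/\ln\ln(1/\delta)$.*

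The first term of (2) is essentially optimal.

**Proposition 1.** *Fix $\theta$, $\varepsilon\ge0$ and a rational $p\le1/8$. Let $\delta^*(n,L)$ be the least $\delta$ for which Algorithm 1 with $m=pn$ is $(\varepsilon,\delta)$-DP. Then*

$$\liminf_{L\to\infty}\ \liminf_{n\to\infty}\ \delta^*(n,L)\ \ge\ p\big((1-p)e^{-\varepsilon}\big)^{(1-p)/p}\ \ge\ \frac1{1.08}\cdot\frac p{1-p}\,e^{-1-\varepsilon(1-p)/p}.$$

At moderate depth the algorithm is more private still.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\theta\ge10$, $0<\delta\le1/n^2$ and $m\ge C_0\theta^2(\theta+\ln(L/\delta))$. Put $\Delta=\ln(p/\delta)$ and $z_0=e^{\Delta/(\theta-1)}$, and assume $pz_0\le c_0$. The least $\varepsilon^*$ for which Algorithm 1 is $(\varepsilon^*,\delta)$-DP satisfies*

$$\varepsilon^*\asymp\mathcal E_1+\mathcal E_2,\qquad \mathcal E_1=p(z_0-1),\qquad \mathcal E_2=p\Delta\min\left\{1,\sqrt{\frac{\ln(1+L/\Delta)}{\theta}}\right\}.$$

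For $\theta\asymp\Delta$ there are three regimes. The loss has order $p\sqrt L$ while $L\le\Delta$. It then has order $p\sqrt{\Delta\ln(1+L/\Delta)}$, until it saturates at $p\Delta$ near $L=\Delta e^\theta$.

With the $\delta$ of (1) and $p\le1/\theta$, we have $z_0\le\theta$. In the range of Theorem 2, the bound $Lp\theta$ of (1) therefore becomes

$$\varepsilon^*\lesssim p\theta+p\min\{\sqrt{L\ln\theta},\ \theta\ln\theta\}.$$

**Utility guarantees.** Larger batches allow rarer sequences to be found.

**Corollary 2.** *Let $0<\alpha<1$. Under Corollary 1, a sequence is discovered with probability at least $1-\alpha$ if the number of users holding it is at least*

$$\frac{2\theta+3\ln(L/\alpha)}p=O\!\left(\frac{\ln(1/\delta)}{\varepsilon}\Big(\theta+\ln\frac L\alpha\Big)\right).$$

Calibrating by (1) requires $p\le\varepsilon/(L\theta)$, which puts $L\theta$ in place of the factor $\ln(1/\delta)$.

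**Remarks.** First, Theorem 1 also covers an arbitrary change to one user's data, with parameters $(\varepsilon+\ln\frac1{1-\rho},(1+e^\varepsilon)\delta)$; see Section A.1. Second, like (1), our guarantees concern the trie and not the vote counts. Third, some condition linking $m$, $\theta$ and $L$ is unavoidable for fixed-size batches, and the condition $pz_0\le c_0$ is necessary up to its constant. Both facts are shown in Section C.

## 4 Multiple Sequences per User

A user with many sequences draws anew in each round. Rejecting one of her prefixes does not stop her from voting, and she may see a rejection at every level. The reduction in [1, Theorem 2] selects one record per user once, so it does not transfer our bounds to this setting.

We instead track the probability that her draw avoids all prefixes rejected so far. This quantity starts at $1$ and only decreases. A convexity argument shows that the bound for one sequence remains valid however the mass is spread.

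**Theorem 3.** *Theorems 1 and 2 and Corollary 1 hold, with the same constants, when users hold arbitrary distributions.*

## 5 Numerical Comparison

Take $n=10^7$, $\varepsilon=2$ and $\delta=1/n^2$, a setting from Table 1 of [1]. The last column below is the number of holders at which the expected vote count reaches the threshold.

| Analysis | $L$ | $\theta$ | $m$ | $\theta/p$ |
|---|---|---|---|---|
| Bound (1) | $10$ | 17 | about 106,600 | about 1,590 |
| Bound (1) | $100$ | 17 | about 11,650 | about 14,600 |
| Theorem 1 | any $L\le10^6$ | 20 | 500,000 | 400 |

The last row uses $\Gamma=67$ and $\rho=1/16$. Then $\eta<0.21$, and the three terms of (2) are at most $2.3\cdot10^{-15}$, $3.6\cdot10^{-15}$ and $2.9\cdot10^{-15}$. At this privacy level, the hypothesis $m\ge100\theta\Gamma$ requires a few million users. The Poisson statement has no such requirement.

## 6 Conclusion and Open Questions

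The privacy loss of TrieHH saturates at about $p\ln(1/\delta)$, and Theorem 2 describes its growth before that point. We leave open (a) the sharp constants at finite depth, (b) the weakest batch-size condition under which these bounds hold, and (c) how much information about vote counts can be released at a cost independent of the depth.

---

# Supplementary Material

## A Proofs of Theorems 1, 2 and 3

We prove the upper bounds for arbitrary user distributions and the lower bound for single sequences, which also proves Theorem 3. Lemma 1 compares a fixed-size batch with a Poisson batch. Lemma 2 bounds the influence of one vote. Lemma 3 accumulates this influence over the trie.

Fix the user $u$ whose data changes. Let every other user make a draw in each round, whether or not she is sampled. Fix a round, the current trie and these draws.

The *cell* of a candidate $v$, also written $v$, is the set of users other than $u$ whose draw begins with $v$. All remaining users, including $u$, form singleton cells. For a batch $S$ and a cell $c$, put $X_c=|S\cap c|$.

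Fix a candidate $v$ whose cell has size $k$. The *pattern* $\mathsf A$ is the set of cells $c\ne v$ with $X_c\ge\theta$. Call $S$ *pivotal* if $u\in S$ and $X_v=\theta-1$. For each pattern $A$ of positive probability, put

$$q=P(X_v\ge\theta\mid\mathsf A=A),\qquad d^*=P(S\text{ is pivotal}\mid\mathsf A=A).$$

Then $d^*\le1-q$, and $d^*=0$ if $k<\theta-1$. Lemmas 1 and 2 assume $k\ge\theta-1$.

For a set $J\subseteq v\cup\{u\}$ of size $x$, let

$$w_x(A)=P\big(S\cap(v\cup\{u\})=J,\ \mathsf A=A\big).$$

This depends on $J$ only through $x$, and $d^*=\binom k{\theta-1}w_\theta(A)/P(\mathsf A=A)$.

**Lemma 1.** *Under the hypotheses of Theorem 1, put $\beta=\frac12m^{3/2}e^{-\Gamma}$. There are numbers $0\le\tilde w(A)\le w_\theta(A)$ such that*

$$\binom k{\theta-1}\sum_A\big(w_\theta(A)-\tilde w(A)\big)\le\beta$$

*and*

$$w_x(A)\ge\tilde w(A)\,r^{x-\theta}(1+\eta)^{-|x-\theta|}\qquad\text{for }0\le x\le\min\{2\theta,k+1\}.\tag{3}$$

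*For the Poisson variant this holds with $\eta=\beta=0$.*

*Proof.* In the Poisson variant $w_x=r^{x-\theta}w_\theta$, so take $\tilde w=w_\theta$. For fixed-size batches we use switchings, a standard counting method (see, e.g., [13]). Put $\xi=\sqrt{\theta\Gamma/m}\le1/10$, and define

$$Y(S)=\sum_c(|c|-\theta+1)\mathbf 1\{X_c=\theta-1\},\qquad Z(S)=\sum_c\theta\,\mathbf 1\{X_c=\theta\}.$$

Call $S$ *regular* if

1. $|rY(S)-Z(S)|\le1.1\xi m$;
2. $Z(S)\le0.3m$;
3. every cell with $X_c\le2\theta$ has $r|c|\le6\Gamma$.

*Step 1: most batches are regular.* We use the Stirling bounds [14, Ch. 10]

$$\sqrt{\frac{\ell}{8j(\ell-j)}}\le P\big(\mathrm{Bin}(\ell,j/\ell)=j\big)\le\sqrt{\frac{\ell}{2\pi j(\ell-j)}}\qquad(0<j<\ell).\tag{4}$$

They imply $P(\mathrm{Bin}(\ell,p')=j)\le1/5$ for all $\ell$, all $j\ge9$ and all $p'\le1/8$. Indeed, this probability is nondecreasing in $\ell$ up to $\ell=2j$, and for $\ell\ge2j$ it is at most $1/\sqrt{\pi j}$.

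First let $S$ be a Poisson sample of rate $p$, so that the cells are independent. For a cell of size $\ell$,

$$r(\ell-\theta+1)P(X_c=\theta-1)=\theta P(X_c=\theta)=p\ell\,P\big(\mathrm{Bin}(\ell-1,p)=\theta-1\big)\le p\ell/5.\tag{5}$$

Hence the contribution $W_c$ of this cell to $rY-Z$ has mean zero.

Let $0\le t\le1/(4\theta)$ and $p'=(1-1.1t)p$. Since $(1-p)e^{tr}\le1-p'$,

$$P(X_c=\theta)\,e^{tr(\ell-\theta+1)}\le e^{tr}(p/p')^\theta\,P\big(\mathrm{Bin}(\ell,p')=\theta\big)\le1.33/5.$$

Together with (5) and $r\le8p/7$, this gives

$$E\big[W_c^2e^{t|W_c|}\big]\le\theta\,\frac{p\ell}5\,e^{1/4}+\theta r\ell\,\frac{1.33}5\le0.6\,\theta p\ell.$$

Using $e^y\le1+y+\frac12y^2e^{|y|}$ and multiplying over cells, we obtain $Ee^{\pm t(rY-Z)}\le e^{0.3t^2\theta m}$. With $t=2\xi/\theta$, condition 1 fails with probability at most $2e^{1.2\Gamma-2.2\Gamma}=2e^{-\Gamma}$.

By (5), $Z/\theta$ is a sum of independent indicators with mean at most $m/(5\theta)$. By Chernoff's bound, condition 2 fails with probability at most $e^{-m/(60\theta)}\le e^{-\Gamma}$.

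A cell with $r|c|>6\Gamma$ has $p|c|>5.25\Gamma$. There are at most $m/50$ such cells, and each satisfies

$$P(X_c\le2\theta)\le4^\theta E2^{-X_c}\le4^\theta e^{-p|c|/2}\le e^{-\Gamma}.$$

Now condition on $|S|=m$, an event of probability at least $1/\sqrt{8m}$ by (4). A fixed-size batch is irregular with probability at most $\sqrt{8m}\,(3+m/50)e^{-\Gamma}\le\beta$.

*Step 2: switching.* Let $R$ be the set of users outside $v\cup\{u\}$. Whether a pivotal batch $S$ is regular depends only on $S_0=S\cap R$. Let $\mathcal G_0$ be the family of sets $S_0$ arising from regular pivotal batches with pattern $A$, and put $\tilde w(A)=|\mathcal G_0|/\binom nm$. Step 1 gives the first assertion.

For $S'\subseteq R$, the numbers of users of $R$ that can be added or removed without changing the pattern are, respectively,

$$U(S')=|R|-|S'|-Y(S'),\qquad V(S')=|S'|-Z(S').$$

For pivotal $S$ we have $U(S_0)=n-m-Y(S)$ and $V(S_0)=m-\theta-Z(S)$.

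Suppose $S$ is also regular, and $S'$ differs from $S_0$ in at most $\theta$ users. At most $\theta$ cells of $R$ change their counts. Such a cell can change its contribution to $Y$ only if its count in $S$ is at most $2\theta$. By condition 3,

$$|rU(S')-(m-rY(S))|\le r\theta+6\theta\Gamma\le6.1\xi^2m,$$

$$|V(S')-(m-Z(S))|\le2\theta+\theta^2\le1.2\xi^2m.$$

Let $S',S''$ both be within distance $\theta$ of the same $S_0\in\mathcal G_0$. By conditions 1 and 2, the numbers $rU(S')$ and $V(S'')$ are at least $m/2$ and differ by at most $2\xi m$. Thus

$$(1+\eta)^{-1}\le\frac{V(S'')}{rU(S')}\le1+\eta.\tag{6}$$

For $1\le t\le\theta$, let $\mathcal G_t$ consist of the sets obtained from $\mathcal G_0$ by $t$ pattern-preserving additions. Define $\mathcal G_{-t}$ likewise using removals.

For $0\le t<\theta$, sum over the pairs $(S',S'')$ in which $S'\in\mathcal G_t$ and $S''$ arises from $S'$ by one such addition. Every pair satisfies (6), so

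$$|\mathcal G_t|=\sum\frac1{U(S')}\le(1+\eta)r\sum\frac1{V(S'')}\le(1+\eta)r\,|\mathcal G_{t+1}|.$$

The same count for removals gives $|\mathcal G_{-t}|\le(1+\eta)r^{-1}|\mathcal G_{-t-1}|$. The sets in $\mathcal G_{\theta-x}$ have size $m-x$ and pattern $A$, so $w_x(A)\ge|\mathcal G_{\theta-x}|/\binom nm$. This proves (3). ∎

From now on put

$$d=\binom k{\theta-1}\frac{\tilde w(A)}{P(\mathsf A=A)},\qquad s=k-\theta+1.$$

Writing $E_A$ for the average over the pattern, we have $d\le d^*$ and $E_A[d^*-d]\le\beta$. We interpret $q\ln(1/q)$ as $0$ at $q=0$.

**Lemma 2.** *With $\rho$ as in Theorem 1, let*

$$F=\binom k{\theta-1}^{-1}\sum_{j=0}^{\theta-1}\binom k{\theta-1-j}\Big(\frac{1-\rho}\rho\Big)^j.$$

*Then:*

*(a) $sd\le\theta q$ and $Fd\le\rho(1-q)$.*

*(b) $1/F\le\min\{1,\binom k{\theta-1}\rho^{\theta-1}\}$.*

*(c) If $s\rho\ge1$, then $d\le\rho q\ln(1/q)$.*

*Proof.* (a) The first inequality follows from $qP(\mathsf A=A)\ge\binom k\theta w_\theta(A)$. For the second, write

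$$(1-q)P(\mathsf A=A)=\sum_{x<\theta}\binom kx\big(w_x(A)+w_{x+1}(A)\big).$$

Since $(1+\eta)r\le\rho/(1-\rho)$, inequality (3) gives $w_x+w_{x+1}\ge\tilde w\,\rho^{-1}((1-\rho)/\rho)^{\theta-1-x}$.

(b) The term $j=0$ gives $F\ge1$. For the other bound, use $\binom k{\theta-1-j}\ge\binom{\theta-1}j$ and the binomial theorem.

(c) If $q=0$, then $d=0$ by (a). Otherwise put $y=d/(\rho q)$ and $x=\theta/(s\rho)\le\theta$. By (a), $y\le x$ and $1/q\ge1+yF$. It suffices to prove $e^x\le1+xF$, because convexity then gives $e^y\le1+yF\le1/q$.

Expand $xF=\sum_{j=1}^\theta a_jx^j/j!$. Since $\rho\le1/8$ and $s\ge8$,

$$a_j=\prod_{i=1}^{j-1}\frac{(i+1)(1-\rho)(1-i/\theta)}{1+i/s}\ \ge\ \prod_{i=1}^{j-1}\frac{7(i+1)}{8+i}\Big(1-\frac i\theta\Big).$$

The right side increases with $\theta$. At $\theta=10$, its values for $j=1,\dots,10$ are at least

$$1,\quad1.4,\quad2.3,\quad4.1,\quad7.3,\quad11,\quad16,\quad18,\quad14,\quad6.$$

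For $j\ge10$, evaluate it at $\theta=j$. Passing from $j$ to $j+1$ multiplies this value by $(1+1/j)^{-j}\,7(j+1)/(8+j)>1$. Hence $a_1,a_2\ge1$, and $a_j\ge2.3$ for $3\le j\le\theta$. Therefore

$$1+xF-e^x\ge1.3\sum_{j=3}^\theta\frac{x^j}{j!}-\sum_{j>\theta}\frac{x^j}{j!}.$$

After division by $x^\theta$, the right side decreases in $x$, so it suffices to check its sign at $x=\theta$. A Poisson variable $N$ with integer mean $\theta$ has median $\theta$ [15], and $P(N\le2)<0.003$ for $\theta\ge10$. Thus $1.3\,P(3\le N\le\theta)>1/2\ge P(N>\theta)$. ∎

**Lemma 3.** *Let $\rho_0,\rho_1\in(0,1)$ and $b,\kappa,\beta'\ge0$. Suppose that for every round, trie, collection of draws, candidate and pattern, we can choose $\hat d\in[0,d^*]$ such that*

$$\hat d\le q\Big(b+\rho_1\ln\frac1q\Big),\qquad\hat d\le\rho_0(1-q),\qquad E_A[d^*-\hat d]\le\beta'+\kappa\,E_A[1-q-\hat d].\tag{7}$$

*Then for $\varepsilon\ge\max\{Lb,\ln\frac1{1-\rho_0}\}$, the algorithm is $(\varepsilon,\delta)$-DP with*

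$$\delta=\frac{\rho_1}{1-\rho_1}\exp\Big(\varepsilon-1-\frac{\varepsilon-Lb}{\rho_1}\Big)+\frac{\kappa+L\beta'}{1-\rho_0}.$$

*Proof.* We compare transcripts that contain the accepted candidates and the draws of all users other than $u$. Let $\mathbb P$ be the transcript law when $u$ has her data, and $\mathbb Q$ the law when she is empty.

Let $f(v)$ be the probability that her draw begins with $v$. Define

$$\Phi_i=1-\sum_{v\text{ rejected in rounds }1,\dots,i}f(v).$$

The candidates of round $i$, together with all earlier rejected candidates, form a prefix-free set. Hence $\Phi_i\ge0$, and $\sum_vf(v)\le\Phi_{i-1}$, where the sum is over the candidates of round $i$.

*An auxiliary law.* Condition on the past and on the other users' current draws. Let $\mathbb P_i,\mathbb Q_i$ be the resulting laws of the accepted set. We obtain $\mathbb P_i$ from $\mathbb Q_i$ by moving mass $f(v)P(\mathsf A=A)\,d^*$ from $A$ to $A\cup\{v\}$, for every $v$ and $A$.

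Define $\hat{\mathbb P}_i$ by using $\hat d$ in place of $d^*$. This is a probability distribution because $\hat d\le1-q$ and $\sum_vf(v)\le1$. Let $\hat{\mathbb P}$ be the corresponding transcript law.

Moves associated with other candidates do not change the status of $v$. Thus $\hat{\mathbb P}_i(v\text{ rejected})\ge E_A[1-q-\hat d]$, and (7) gives

$$\mathrm{TV}(\mathbb P_i,\hat{\mathbb P}_i)\le\beta'+\kappa\sum_vf(v)\,\hat{\mathbb P}_i(v\text{ rejected}).$$

Coupling the two processes until their first disagreement yields

$$\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le L\beta'+\kappa\,E_{\hat{\mathbb P}}[1-\Phi_L]\le L\beta'+\kappa.\tag{8}$$

Since $\hat d=0$ when $q=0$, the likelihood ratio $\mathcal L=\hat{\mathbb P}/\mathbb Q$ exists. Its factor for round $i$ is $1+\sum_vf(v)G_v$, where

$$G_v=B_v\frac{\hat d}q-(1-B_v)\frac{\hat d}{1-q}.$$

Here $B_v$ indicates that $v$ is accepted, and $q,\hat d$ are evaluated at the observed pattern for $v$.

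*First direction.* By (7), the factor for round $i$ is at least $1-\rho_0(\Phi_{i-1}-\Phi_i)$. Hence $\mathcal L\ge1-\rho_0$. By (8),

$$\mathbb Q(\mathcal S)\le\frac{\mathbb P(\mathcal S)+\kappa+L\beta'}{1-\rho_0}.\tag{9}$$

*Second direction.* Work under $\mathbb Q$. For $0<q<1$, put $h=\ln(1/q)$, $\lambda=\min\{1,\hat d/(\rho_1qh)\}$ and

$$H_v=\lambda\Big(B_vh-(1-B_v)\frac{qh}{1-q}\Big).$$

Put $H_v=0$ if $q\in\{0,1\}$. By (7), $G_v\le b+\rho_1H_v$. Let $M_i$ be the sum of $f(v)H_v$ over all candidates of the first $i$ rounds. Then

$$\mathcal L\le\exp(Lb+\rho_1M_L).\tag{10}$$

Let $\Lambda$ be independent of everything else, with $\Lambda+1$ exponential of mean $1$. We claim that for every nonnegative convex $\varphi$, conditionally on the past and the current draws,

$$E\varphi(H_v+B_v\Lambda)\le E\varphi(\Lambda).\tag{11}$$

To see this, condition also on the pattern for $v$. By convexity it suffices to treat $\lambda=0$ and $\lambda=1$. When $H_v=0$, the claim follows from $\varphi(0)\le E\varphi(\Lambda)$.

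For $\lambda=1$, take a copy $\Lambda'$ of $\Lambda$. The event $\{\Lambda'+1>h\}$ has probability $q$. On this event $\Lambda'$ is distributed as $h+\Lambda$, by memorylessness. On its complement $\Lambda'$ has conditional mean $-qh/(1-q)$. Jensen's inequality on the complement gives (11).

Next, observe that

$$M_i+\Phi_i\Lambda=M_{i-1}+\sum_vf(v)(H_v+B_v\Lambda)+\Big(\Phi_{i-1}-\sum_vf(v)\Big)\Lambda.$$

If $\Phi_{i-1}=0$, nothing changes in round $i$. Otherwise the right side is a convex combination of the points $M_{i-1}+\Phi_{i-1}(H_v+B_v\Lambda)$ and $M_{i-1}+\Phi_{i-1}\Lambda$, with weights determined by the past. Convexity and (11) give

$$E\varphi(M_i+\Phi_i\Lambda)\le E\varphi(M_{i-1}+\Phi_{i-1}\Lambda).$$

This step needs no independence between candidates. Iterating it, and using $E\Lambda=0$, we obtain

$$E\varphi(M_L)\le E\varphi(M_L+\Phi_L\Lambda)\le E\varphi(\Lambda).$$

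Take $\varphi(t)=(e^{Lb+\rho_1t}-e^\varepsilon)_+$. By (10) and direct integration,

$$\hat{\mathbb P}(\mathcal S)-e^\varepsilon\mathbb Q(\mathcal S)\le E(\mathcal L-e^\varepsilon)_+\le E\varphi(\Lambda)=\frac{\rho_1}{1-\rho_1}\exp\Big(\varepsilon-1-\frac{\varepsilon-Lb}{\rho_1}\Big).$$

Adding (8) completes the proof. ∎

### A.1 Proof of Theorem 1

Apply Lemma 3 with

$$\rho_0=\rho_1=\rho,\qquad b=0,\qquad\beta'=\beta,\qquad\kappa=\rho\prod_{j=1}^{\theta-1}(\rho+1/j).$$

If $k<\theta-1$, take $\hat d=d^*=0$. If $s\rho\ge1$, take $\hat d=d$; then (7) follows from Lemma 2. If $0\le s\rho<1$, take $\hat d=0$. In this case Lemma 2(a) and (b) give

$$d\le\rho(1-q)\prod_{j=1}^{\theta-1}\frac{(s+j)\rho}j\le\kappa(1-q),$$

so (7) holds again. Since $\beta/(1-\rho)\le m^{3/2}e^{-\Gamma}$, Lemma 3 gives (2). For the Poisson variant, $\eta=\beta=0$. ∎

For an arbitrary change to one user's data, pass through the dataset in which she is empty. Use the theorem for the first step and (9) for the second. This gives the parameters stated in the first remark of Section 3.

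### A.2 Proof of Theorem 2: upper bound

We assume $c_0\le10^{-3}$ and $C_0\ge32$. The implied constants in this and the next subsection do not depend on further changes to $c_0$ or $C_0$. Put $\mathcal E=\mathcal E_1+\mathcal E_2$. Since $\delta\le n^{-2}$,

$$e^\Delta\ge m^2,\qquad\ln(1/\delta)\le2\Delta.\tag{12}$$

Take $\Gamma=\theta+2\ln(L/\delta)$. Lemma 1 applies, with $\eta\le\theta^{-1/2}$ and $L\beta\le\delta/8$. Lemma 2 applies with $\rho=2p$, so $d\le2p(1-q)$ always holds.

As before, candidates with $k<\theta-1$ have $d^*=0$. For the others, put $z=\theta/(sr)\in(0,\infty]$ and $h=\ln(1/q)$. Lemma 2(b) and $\binom kj\le(ek/j)^j$ give

$$1/F\le(6p+6.1/z)^{\theta-1}.\tag{13}$$

*Case 1: $z>20z_0$.* Here $6p+6.1/z\le1/(2z_0)$. Hence

$$d\le2p\,2^{-9}e^{-\Delta}(1-q)=\frac\delta{256}(1-q).$$

In the other two cases $s\ge1$. We may assume $d>0$, and then $0<q<1$ by Lemma 2(a).

*Case 2: $20<z\le20z_0$.* By (13), $F\ge(z/7)^{\theta-1}$. Lemma 2(a) shows that $y=d/(2pq)$ is at most $z$. The same lemma and concavity of the logarithm give

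$$h\ge\ln(1+yF)\ge\frac yz\ln(1+zF)\ge\frac yz(\theta-1)\ln\frac z7.$$

The function $z/\ln(z/7)$ increases for $z\ge20$, so

$$\frac yh\le\frac{20z_0}{\theta-1+\Delta}\le\frac{20(z_0-1)}\Delta.$$

The last step uses $z_0\ge1+\Delta/(\theta-1)$. We conclude that

$$d\le40\,\frac{\mathcal E_1}\Delta\,qh,\qquad d\le2pe^{-(\theta-1)}(1-q).\tag{14}$$

*Case 3: $z\le20$.* Now $s\ge\theta$. For integers $|t|\le\theta/2$,

$$r^t\,\frac{\binom k{\theta-1+t}}{\binom k{\theta-1}}\ge z^{-t}\prod_{i=1}^{|t|}\frac{1-i/\theta}{1+i/\theta}\ge z^{-t}e^{-3t^2/\theta}.$$

Also $(1+\eta)^{-|t|-1}\ge e^{-1-t^2/\theta}$. Inequality (3) therefore gives

$$P(X_v=\theta-1+t\mid\mathsf A=A)\gtrsim\frac dp\,z^{-t}e^{-4t^2/\theta}.\tag{15}$$

Put $\bar q=\min\{q,1-q\}$, $\zeta=\min\{1,|\ln z|\}$ and $\tau=1/(\zeta+\theta^{-1/2})$.

For $1\le t\le\lceil\tau\rceil$ we have $z^{-t}\ge e^{-6}$, since $\ln z\le3\zeta$. For $-\lfloor\tau\rfloor\le t\le0$ we have $z^{-t}\ge e^{-1}$; when $\zeta=1$, this range contains only $t=0$. Summing (15) over each range gives

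$$d\lesssim p\bar q\,(\zeta+\theta^{-1/2}).\tag{16}$$

Next choose the sign of $t$ so that $z^{-t}\ge e^{\zeta|t|}$, and sum (15) over $\zeta\theta/8\le|t|\le\zeta\theta/8+\sqrt\theta$. These values satisfy $|t|\le\theta/2$ and $\zeta|t|-4t^2/\theta\ge\zeta^2\theta/16-4$. The probabilities sum to at most $1$, so

$$d\lesssim p\,\theta^{-1/2}e^{-\zeta^2\theta/16}.\tag{17}$$

Use (17) if $\zeta^2\theta/16\ge\ln(1/\bar q)$, and (16) otherwise. Since (16) also gives $d\lesssim p\bar q$, we obtain

$$d\lesssim p\bar q\,\min\Big\{1,\sqrt{\ln(1/\bar q)/\theta}\Big\}.\tag{18}$$

Let $\psi(h)=h\sqrt{\ln(1+1/h)}$. If $q\le1/2$, then $h\ge\ln2$ and $\psi(h)\gtrsim\sqrt h$. If $q>1/2$, then $\bar q\le h\le2\bar q$. In both cases,

$$\bar q\lesssim qh,\qquad\bar q\sqrt{\ln(1/\bar q)}\lesssim q\psi(h).$$

The function $\psi$ increases and $\psi(h)/h$ decreases, so $\psi(h)\le(h+\Delta/L)\sqrt{\ln(1+L/\Delta)}$. Thus (18) gives

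$$d\lesssim\frac{\mathcal E_2}\Delta\,q\Big(h+\frac\Delta L\Big).\tag{19}$$

If $1-q\ge\delta/(8L)$, then (18) also gives

$$d\lesssim p\sqrt{\ln(8L/\delta)/\theta}\ (1-q).\tag{20}$$

*Accumulation.* Set $\hat d=0$ in Case 1, and also in Case 3 when $1-q<\delta/(8L)$. In the latter situation $d\le\delta/(8L)$. Set $\hat d=d$ otherwise.

By (14), (19) and (20), there is an absolute constant $C$ such that (7) holds with $\kappa=\delta/256$, $\beta'=\delta/(4L)$ and

$$\rho_1=\frac{C\mathcal E}\Delta,\qquad b=\frac{\rho_1\Delta}L,\qquad\rho_0=p\min\Big\{2,\ C\sqrt{\ln(8L/\delta)/\theta}\Big\}.$$

Since $\mathcal E/\Delta\le2c_0$, a small enough $c_0$ ensures $\rho_1\le1/2$. By (12),

$$\ln(8L/\delta)\le\ln(1+L/\Delta)+4\Delta\lesssim\Delta^2\ln(1+L/\Delta),$$

so $\rho_0\lesssim\mathcal E_2$.

Apply Lemma 3 with $\varepsilon=\max\{8\rho_1\Delta,\ln\frac1{1-\rho_0}\}\lesssim\mathcal E$. Its first term is at most $e^{-3\Delta}\le\delta/2$, and its second term is at most $\delta/2$. ∎

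### A.3 Proof of Theorem 2: lower bound

Let $N$ be the $\theta$-th smallest element of a uniformly random $m$-subset of $\{1,\dots,n\}$, and put $q_k=P(N\le k)$. Suppose $k$ users hold the same sequence of length $\ell\le L$ and all others are empty. The sequence is discovered with probability $q_k^\ell$. Hence $(\varepsilon,\delta)$-DP implies

$$q_{k+1}^\ell\le e^\varepsilon q_k^\ell+\delta.\tag{21}$$

By (12), $\delta e^{\Delta/2}=pe^{-\Delta/2}\le p/m$. Consequently,

$$q_{k+1}^\ell\ge e^{-\Delta/2}\quad\Longrightarrow\quad\varepsilon\ge\ell\ln\frac{q_{k+1}}{q_k}-\frac{2p}m.\tag{22}$$

The mass function $P(N=k)=\binom{k-1}{\theta-1}\binom{n-k}{m-\theta}/\binom nm$ is log-concave. Its partial sums $q_k$ and $1-q_k$ are therefore log-concave too.

Chernoff's bounds hold for sampling without replacement [16]. They give $q_k\le e^{-(\theta-kp)^2/(2\theta)}$ for $kp\le\theta$, and $1-q_k\le e^{-(kp-\theta)^2/(2kp)}$ for $kp\ge\theta$. Thus, for $g>0$,

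$$q_k\ge e^{-g}\ \Rightarrow\ kp\ge\theta-\sqrt{2\theta g},\qquad1-q_k\ge e^{-g}\ \Rightarrow\ kp\le\theta+\sqrt{2\theta g}+2g.\tag{23}$$

Let $k_0$ be the largest index with $q_{k_0}\le1/2$.

*The term $\mathcal E_2$ when $L\ge\Delta$.* Take $\ell=L$ and $g=\ln(4L/\Delta)$. Let $k\ge k_0$ be the largest index with $1-q_k\ge e^{-g}$. Then $q_{k+1}^L\ge(1-\Delta/(4L))^L\ge e^{-\Delta/2}$.

By (23), $k+1-k_0\lesssim(\sqrt{\theta g}+g)/p$. Log-concavity gives

$$\ln\frac{1-q_k}{1-q_{k+1}}\ge\frac{g-\ln2}{k+1-k_0}\gtrsim p\min\{1,\sqrt{g/\theta}\}.$$

It follows that

$$L\ln\frac{q_{k+1}}{q_k}\ge L(q_{k+1}-q_k)\gtrsim Le^{-g}p\min\{1,\sqrt{g/\theta}\}\gtrsim\mathcal E_2.$$

*The term $\mathcal E_2$ when $L<\Delta$.* Take $\ell=\lceil L/4\rceil$ and $g=\Delta/(2\ell)\ge1$. Let $k\le k_0$ be the largest index with $q_k<e^{-g}$. Again $q_{k+1}^\ell\ge e^{-\Delta/2}$.

By (23), $k_0+1-k\lesssim\sqrt{\theta g}/p$. Log-concavity gives

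$$\ell\ln\frac{q_{k+1}}{q_k}\ge\ell\,\frac{g-\ln2}{k_0+1-k}\gtrsim p\sqrt{L\Delta/\theta}\ge\mathcal E_2.$$

In both cases $\mathcal E_2\ge p\sqrt{\Delta/(2\theta)}$ and $m\ge C_0\theta^3$. For large enough $C_0$, (22) therefore gives $\varepsilon\gtrsim\mathcal E_2$.

*The term $\mathcal E_1$.* If $z_0\le100$, then $\mathcal E_1\lesssim p\sqrt{\Delta/\theta}\lesssim\mathcal E_2$ and we are done. Otherwise take $\ell=1$ and $k=\lceil10\theta/(pz_0)\rceil$. Then $k\ge\theta$, $(k+1)p\le\theta/8$ and $k+1\le n/8$.

Let $X$ count the sampled users among the first $k+1$. For $j\ge\theta$ in the support of $X$,

$$\frac{P(X=j+1)}{P(X=j)}=\frac{(k+1-j)(m-j)}{(j+1)(n-k-m+j)}\le\frac16.$$

Hence $q_{k+1}\le2P(X=\theta)$, and

$$D:=q_{k+1}-q_k=\frac\theta{k+1}P(X=\theta)\ge\frac{\theta\,q_k}{2(k+1)}.$$

Any given $\theta$ of the first $k+1$ users are all sampled with probability at least $(p/2)^\theta$. Conditionally on this, the rest of the first $k+1$ are all unsampled with probability at least $(1-2p)^k\ge e^{-\theta/2}$. Using $\binom k{\theta-1}\ge(k/\theta)^{\theta-1}$, we get

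$$D\ge\binom k{\theta-1}\Big(\frac p2\Big)^\theta e^{-\theta/2}\ge\frac p2\Big(\frac5{z_0}\Big)^{\theta-1}e^{-\theta/2}\ge2\delta.$$

Now (21) gives $(e^\varepsilon-1)q_k\ge D/2$. Thus $e^\varepsilon-1\ge\theta/(4(k+1))\ge pz_0/44$. Since $pz_0\le1$, this yields $\varepsilon\gtrsim\mathcal E_1$. ∎

## B Proofs of Proposition 1 and the Corollaries

### B.1 Proof of Proposition 1

Use the datasets behind (21). As $n\to\infty$, $q_k$ tends to $e^{-h_k}:=P(\mathrm{Bin}(k,p)\ge\theta)$. As $k\to\infty$,

$$h_k\sim\binom k{\theta-1}p^{\theta-1}(1-p)^{k-\theta+1}.$$

Hence $h_k\to0$ and $h_{k+1}/h_k\to1-p$. Taking $\ell=\lceil t/h_k\rceil$ and letting $k\to\infty$ shows that the double limit inferior is at least $e^{-(1-p)t}-e^{\varepsilon-t}$, for every $t>0$.

The choice $e^{pt}=e^\varepsilon/(1-p)$ gives the first inequality. The second follows from $e^{-1}(1-p)^{-1/p}\le e^{-1}(8/7)^8<1.08$. ∎

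### B.2 Proof of Corollary 1

By construction, $(1+\eta)p\le\rho$ and $\rho/(1-\rho)=\varepsilon/\ln(1/\delta)\le\varepsilon/16$. Theorem 1 therefore applies, and the right side of (2) is at most $(\delta/e+\delta)/16+\delta/2\le\delta$.

Maximality of $m$ gives $1.4(m+1)>\rho n$. Since $m\ge10^4$, it follows that $p\ge0.7\rho$.

Let $j_0$ be the least integer with $j_0!/2^{j_0}\ge1/\delta$. From $j!\ge(j/e)^j$ and $\ln(1/\delta)>2e^2$ we get $j_0\le\lceil\ln(1/\delta)\rceil\le1/\rho$. Hence

$$\prod_{j=1}^{j_0}(\rho+1/j)\le2^{j_0}/j_0!\le\delta,$$

so $\theta\le\max\{10,j_0+1\}$. Stirling's formula gives $j_0\sim\ln(1/\delta)/\ln\ln(1/\delta)$. ∎

### B.3 Proof of Corollary 2

Put $g=\ln(L/\alpha)$. Since $2\theta+3g>\theta+\sqrt{2\theta g}+2g$, (23) shows that a given round samples fewer than $\theta$ holders with probability at most $\alpha/L$. A union bound over the rounds completes the proof. ∎

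## C Additional Discussion

**A batch-size condition is needed.** Fix $\theta\le m<n$. A sequence held by $n-m+\theta$ users is always discovered. With one holder fewer and all other users empty, each round rejects it with a fixed positive probability. As $L\to\infty$, the two datasets become perfectly distinguishable. So for fixed-size batches, $L$ cannot be removed entirely from (2).

Very small batches cause a failure even in one round. Take $n=121$, $m=11$ and $\theta=10$, which satisfy the hypotheses of (1). A symbol with 120 holders is always accepted, while one with 119 holders is rejected with probability $1/132$. This far exceeds the $\delta$ in (1). The proof in [1] bounds probabilities on the dataset with the extra sequence by those on the dataset without it, and the example shows that the reverse inequality needs an additional hypothesis.

**The condition on $pz_0$ is needed.** Suppose $\theta\ge10$, $m\ge2\theta$ and $pz_0>3$. Since $(pz_0)^{\theta-1}=p^\theta/\delta$, we have $\delta<(p/2)^\theta\le q_\theta$, whereas $q_{\theta-1}=0$. By (21), no finite $\varepsilon$ is valid.
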